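\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Conjugate gradient rates for heavy-ball accelerated\\ Krylov subspace eigenvalue solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}

We analyze heavy-ball acceleration of the inverse-free Krylov subspace method of Golub and Ye for the $b$ smallest eigenvalues of a symmetric definite pencil with gap $\delta=\lambda_{b+1}-\lambda_b>0$. For $b=1$, we replace the current iterate in the Krylov basis by $x_k+\beta(x_k-x_{k-1})$ and bound the local convergence factor for every Krylov degree $m$. For the best fixed $\beta$, the bound is the Chebyshev factor of $m$ steps of \emph{unrestarted} conjugate gradients. For $m=1$ the result holds for every block size, and for larger $\beta<1$ every infinite run converging to the desired eigenspace has factor exactly $\sqrt\beta$, whatever its starting block. We then give a block Krylov variant with Chebyshev momentum parameters, which requires an upper bound $K$ on a preconditioned condition number. It satisfies a nonasymptotic bound of conjugate gradient type once the error in the sum of the Ritz values is at most $c\,\delta/\log^2K$, with $c$ absolute. For positive definite pencils with $\lambda_{b+1}\le2\lambda_b$ and known gap, level shifting extends the square-root complexity, up to logarithms, to every start with error below $\delta$.

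\section{Introduction}

Let $A,B\in\mathbb R^{n\times n}$ be symmetric with $B$ positive definite, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the pencil $(A,B)$. We seek the $b$ smallest eigenvalues using only products with $A$, $B$ and a symmetric positive definite preconditioner $T$. Throughout, $\delta=\lambda_{b+1}-\lambda_b$ is positive and arithmetic is exact. The wanted eigenvalues may be clustered or repeated.

The inverse-free method of Golub and Ye \cite{GY}, extended to blocks in \cite{QY}, applies the Rayleigh--Ritz procedure on a Krylov subspace of degree $m$ and then restarts. If $\kappa$ is the condition number of the problem and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the Chebyshev bound for one cycle is $2q^m/(1+q^{2m})$. Without restarts, it would be $q^m$ for every $m$ steps. For small $m$, this is the difference between order $\kappa/m$ and order $\sqrt\kappa$ matrix products per digit. Keeping the previous iterate in the subspace, as in LOBPCG \cite{Knyazev}, helps greatly in practice but is difficult to analyze.

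Baker and Pollock \cite{BP} recently added momentum to this method. Their first experiment uses the subspace $\spn\{x_k+\beta(x_k-x_{k-1}),r_k\}$, where $r_k$ is the residual and $\beta$ is fixed. On their test matrix the best value was $\beta\approx0.84$. The iteration count depended much less on the initial vector than that of single vector LOBPCG, and was sometimes lower, although the subspace is smaller. They prove no rates, and their convergence theorem does not cover this subspace, which omits $x_k$.

Accelerated rates are known for other momentum eigensolvers. Power iterations with momentum \cite{Xu,BMP} apply to the standard problem and do not admit a general preconditioner. The preconditioned single vector methods RAP \cite{RAP} and EPIC \cite{EPIC} have local bounds of about $1-\frac12\kappa^{-1/2}$ and $1-\kappa^{-1/2}$ per step for the eigenvalue error, compared with $q^2\approx1-4\kappa^{-1/2}$. The convexity theorem behind EPIC requires an initial error, relative to $\delta$, of at most the order of the reciprocal condition number of the preconditioner. The block method of \cite{AVV} is unpreconditioned and needs an initial distance $O(\delta^{3/4})$. Inner--outer schemes such as \cite{AL} reach square-root complexity from random starts, with logarithmic losses.

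We prove three results.
\begin{enumerate}
\item For $b=1$ and every $m$, the fixed parameter $\beta=q^{2m}$ gives the local factor $q^m$ with no additional matrix products. For $m=1$ the same holds for every block size, and for $q^2<\beta<1$ every infinite run converging to the desired eigenspace has factor exactly $\sqrt\beta$ (Theorem \ref{thm:fixed}). For the example of \cite{BP}, the predicted best parameter is $0.836$.
\item With Chebyshev momentum parameters built from a condition number bound $K$, a method with arbitrary $b$ and $m$ satisfies a bound of conjugate gradient type from its first step, provided the initial error in the sum of the Ritz values is at most $c\,\delta/\log^2K$ (Theorem \ref{thm:cheb}). The preconditioner thus affects the admissible region only through a logarithm.
\item If $A$ is positive definite, $\lambda_{b+1}\le2\lambda_b$, and $\delta$ and the quality of $T$ are known, level shifting gives square-root complexity up to logarithms from every block with error below $\delta$ (Theorem \ref{thm:shift}).
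\end{enumerate}

The proofs rest on an energy that, on a quadratic model, is multiplied by exactly $\beta$ at every step, whatever coefficients Rayleigh--Ritz selects. The reason is that the orthogonality relation between successive residuals is symmetric in time. This symmetry is familiar from restarted conjugate gradients \cite{Forsythe}. Energies for the heavy-ball method with a \emph{fixed} step size appear in \cite{O1,O2}, and the rates we obtain have the form of the classical ones for linear iterations \cite{GV,Polyak}. We make no claims about LOBPCG or about the three other accelerated schemes of \cite{BP}.

Section 2 fixes notation. Section 3 presents the single vector method and the energy identity. Section 4 presents the block method and the analysis for fixed $\beta$. Section 5 treats Chebyshev momentum and level shifting, and section 6 compares the theory with the experiments of \cite{BP}.

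\section{Background}

Let $V\in\mathbb R^{n\times b}$ satisfy $AV=BV\Lambda$ and $V^TBV=I$, where $\Lambda=\diag(\lambda_1,\dots,\lambda_b)$. For $X\in\mathbb R^{n\times b}$ of full rank, define
\[
\rho(X)=(X^TBX)^{-1}X^TAX,\qquad R(X)=AX-BX\rho(X),\qquad \tau(X)=\tr\rho(X)-\tr\Lambda .
\]
The error $\tau(X)\ge0$ and the subspace $\ran R(X)$ depend only on $\ran X$. If $X'$ spans the Ritz vectors for the $b$ smallest Ritz values on a subspace $\mathcal S\supseteq\ran Y$, then
\begin{equation}\label{eq:rr}
\tau(X')\le\tau(Y),\qquad R(X')\perp\mathcal S .
\end{equation}
We also use the standard bound on the principal angles in the $B$-inner product,
\begin{equation}\label{eq:sin}
\delta\,\|\sin\angle_B(X,V)\|_F^2\le\tau(X).
\end{equation}
To see it, write $\tr\rho(X)=\sum_i\lambda_ip_i$, where $p_i\in[0,1]$ is the squared length of the projection of the $i$th unit eigenvector on $\ran X$. Since $\sum_ip_i=b$, we have $\tau(X)\ge\delta\sum_{i>b}p_i$.

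\subsection{Inverse-free Krylov subspace method}

Let $H_j=A-\lambda_jB$ for $j\le b$. These matrices are positive definite on $\mathcal Z=\{z:V^TBz=0\}$. Let $\kappa_j$ be the ratio of the largest to the smallest value of $z^TH_jTH_jz/z^TH_jz$ over nonzero $z\in\mathcal Z$, and set
\begin{equation}\label{eq:kappa}
\kappa=\max_{j\le b}\kappa_j,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \sigma_m=\frac{2q^m}{1+q^{2m}}.
\end{equation}
For $b=1$, $\kappa=\mu_+/\mu_-$, where $\mu_\pm$ are the extreme positive eigenvalues of $TH_1$. For $B=T=I$, $\kappa=(\lambda_n-\lambda_b)/\delta$. If $A$ is positive definite and $\nu=\lambda_{\max}(TA)/\lambda_{\min}(TA)$, then
\begin{equation}\label{eq:kbar}
\kappa\le\bar\kappa:=\nu\lambda_{b+1}/\delta .
\end{equation}
No gap between wanted eigenvalues enters these quantities. On a positive interval with endpoint ratio $\kappa$, the shifted Chebyshev polynomial $p$ of degree $m$ with $p(0)=1$ has maximum modulus $\sigma_m$.

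A step of the method of \cite{GY} is Rayleigh--Ritz on $\spn\{x,Mx,\dots,M^mx\}$, where $M=A-\rho(x)B$. Its local convergence factor is at most $\sigma_m$. As in \cite{GY}, preconditioning means applying the method to $(T^{1/2}AT^{1/2},T^{1/2}BT^{1/2})$. We therefore take $T=I$ in sections 3 and 4.

\section{Acceleration}

\subsection{Applying acceleration to the single vector method}

We keep the Lanczos basis of the Krylov subspace and replace its first vector by the extrapolated vector. The remaining Lanczos vectors span
\begin{equation}\label{eq:W}
W(x)=\spn\{x,Mx,\dots,M^mx\}\cap x^\perp=\spn\{r,\hat Mr,\dots,\hat M^{m-1}r\},
\end{equation}
where $r=R(x)$, $\hat M=QMQ$ and $Q=I-xx^T/x^Tx$.

\begin{algorithm}[h!]
\caption{Fixed $\beta$ inverse-free Krylov subspace method.}\label{alg:single}
\textbf{Input:} $x_0=x_{-1}$ with $\|x_0\|_B=1$, $m\ge1$, and $0<\beta<1$.
\begin{algorithmic}[1]
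\For{$k=0,1,2,\dots$ until $R(x_k)=0$}
\State $y_k=x_k+\beta(x_k-x_{k-1})$
\State Find a Ritz vector $x_{k+1}$ for the smallest Ritz value on $\spn\{y_k\}+W(x_k)$
\State Scale it so that $\|x_{k+1}\|_B=1$ and $x_k^TBx_{k+1}\ge0$
\EndFor
\end{algorithmic}
\end{algorithm}

For $m=1$, Algorithm \ref{alg:single} is the fixed $\beta$ method of \cite[section 2.3.1]{BP}, with the sign of the iterates made explicit. The vectors $Ay_k$ and $By_k$ are combinations of stored vectors, so the momentum requires no new products.

\subsection{Analysis of extrapolation}

In a real inner product space with norm $|\cdot|$, define the energy
\[
F(e,e_-)=\ip{e-e_-}{e-\beta e_-}=|e|^2-(1+\beta)\ip{e}{e_-}+\beta|e_-|^2 .
\]

\begin{lemma}\label{lem:energy}
Let $P$ be an orthogonal projector and $e_+=(I-P)\big((1+\beta)e-\beta e_-\big)$. Then
\[
F(e_+,e)=\beta F(e,e_-)+\beta(1+\beta)\ip{Pe}{e_-}-\beta^2|Pe_-|^2 .
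\]
\end{lemma}

\begin{proof}
Let $d=e_+-(1+\beta)e+\beta e_-$. Expanding gives $F(e_+,e)-\beta F(e,e_-)=\ip{e_+-\beta e_-}{d}$. Now substitute $d=-P((1+\beta)e-\beta e_-)$ and use $Pe_+=0$.
\end{proof}

To see the use of this identity, consider a quadratic with Hessian $H$, errors $e_k$, residuals $r_k=He_k$ and the $H$-inner product. Minimizing over the Krylov directions at step $k-1$ gives $r_k^TH^ir_{k-1}=0$ for $0\le i<m$. Read in the other direction, this says that the \emph{old} error $e_{k-1}$ is orthogonal to the \emph{new} Krylov subspace. Hence $Pe_-=0$, and the energy is multiplied by exactly $\beta$. The same relations give $|\ip{e_k}{e_{k-1}}|\le\sigma_m|e_k||e_{k-1}|$, which for $m=1$ is Wielandt's inequality \cite{HJ}. This lets the energy control the error.

Accordingly, let $\omega$ be the largest modulus of a root of
\begin{equation}\label{eq:char}
z^2-(1+\beta)\sigma_mz+\beta=0 .
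\end{equation}
We have $\omega=\sqrt\beta$ for $\beta\ge q^{2m}$. For $\beta<q^{2m}$ the left side is negative at $z=q^m$, so $\omega>q^m$. The best value is therefore $\omega=q^m$, at $\beta=q^{2m}$.

In all cases $\sqrt\beta\le\omega<1$ and $(1+\beta)\sigma_m\le\omega+\beta/\omega$. For $a,a',u\ge0$ it follows that
\begin{equation}\label{eq:scalar}
a^2-(1+\beta)\sigma_maa'+\beta a'^2\le u\quad\Longrightarrow\quad a\le\omega a'+\sqrt u .
\end{equation}
Indeed, the left side is at least $(a-\omega a')(a-\beta a'/\omega)$, which is at least $(a-\omega a')^2$ when $a\ge\omega a'$.

\section{Applying acceleration to the block method}

For blocks we first take $m=1$ and $W(X)=\ran R(X)$. The choice of sign becomes a choice of basis, obtained from a $b\times b$ singular value decomposition.

\begin{algorithm}[h!]
\caption{Fixed $\beta$ block method.}\label{alg:block}
\textbf{Input:} $X_0=X_{-1}\in\mathbb R^{n\times b}$ with $X_0^TBX_0=I$, and $0<\beta<1$.
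\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$ until $R(X_k)=0$}
\State $Y_k=X_k+\beta(X_k-X_{k-1})$
\State Find Ritz vectors for the $b$ smallest Ritz values on $\ran Y_k+W(X_k)$
\State Choose a $B$-orthonormal basis $X_{k+1}$ of their span with $X_k^TBX_{k+1}$ symmetric positive semidefinite
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\|Y_kc\|_B\ge\|c\|$ for all $c\in\mathbb R^b$, the block $Y_k$ has full rank.

\subsection{Analysis of convergence}

\begin{theorem}\label{thm:fixed}
Let $\delta>0$ and $0<\beta<1$. Consider Algorithm \ref{alg:single} ($b=1$, any $m$) or Algorithm \ref{alg:block} (any $b$, $m=1$), with $\omega$ defined by \eqref{eq:kappa} and \eqref{eq:char}.
\begin{enumerate}
\item[(i)] There is $\tau_*>0$, depending on $A,B,b,m,\beta$, such that $\tau(X_0)\le\tau_*$ implies
\[
\tau(X_k)\le2(k+1)^2\omega^{2k}\,\tau(X_0)\quad\text{for every iterate }X_k .
\]
\item[(ii)] Every infinite run with $\tau(X_k)\to0$, from any $X_0$, satisfies $\limsup_k\tau(X_k)^{1/(2k)}\le\omega$.
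\item[(iii)] If $m=1$ and $\beta>q^2$, each such run has constants $c_1,c_2>0$ with
\[
c_1\beta^k\le\tau(X_k)+\tau(X_{k+1})\le c_2\beta^k\quad\text{for all }k .
\]
\item[(iv)] For $b=1$, every $m\ge1$ and every $\kappa>1$, there is a pencil with the following property. For all but countably many $\beta$, no bound $\tau(X_k)\le C\tilde\omega^{2k}\tau(X_0)$ with $\tilde\omega<\omega$ holds for all $k$ and all $X_0$ near $V$.
\end{enumerate}
\end{theorem}

In this section, constants may depend on $A,B,b,m,\beta$. By \eqref{eq:sin}, a subspace with small $\tau$ equals $\ran(V+E)$ for a unique small $E=[e_1,\dots,e_b]$ with columns in $\mathcal Z$. We call $E$ its error, and use the inner product
\[
\ip{E}{E'}=\sum_{j=1}^be_j^TH_je_j'
\]
with norm $|\cdot|$. From $\rho(V+E)=(I+E^TBE)^{-1}(\Lambda+E^TAE)$ we obtain
\begin{equation}\label{eq:expand}
\tau(V+E)=|E|^2+O(|E|^4),\qquad R(V+E)=[H_1e_1,\dots,H_be_b]+O(|E|^2).
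\end{equation}
Let $E_k$ be the error of $X_k$, let $\varepsilon_k=|E_k|+|E_{k-1}|$, and let $\Pi=I-VV^TB$. Let $P_k$ be the orthogonal projector, in this inner product, onto the blocks whose columns lie in $\Pi W(X_k)$.

We record two facts for small errors. First,
\begin{equation}\label{eq:trans}
\|w\|\le C\|\Pi w\|\qquad\text{for } w\in W(X_k).
\end{equation}
Indeed, $W(X_k)\perp X_k$. Writing $w=\Pi w+Vc$ gives $(V+E_k)^TVc=-(V+E_k)^T\Pi w$, and $(V+E_k)^TV$ is close to the invertible matrix $V^TV$. Second,
\begin{equation}\label{eq:orth}
R(V+E)\perp W(X_k)\quad\Longrightarrow\quad P_kE=O(|E|^2).
\end{equation}
Indeed, $V^TH_je_j=0$, so \eqref{eq:expand} gives $e_j^TH_j\Pi w=e_j^TH_jw=O(|E|^2\|w\|)$ for $w\in W(X_k)$. Then apply \eqref{eq:trans}.

\begin{lemma}\label{lem:step}
If $k\ge0$ and $\varepsilon_k$ is small, then
$E_{k+1}=(I-P_k)\big((1+\beta)E_k-\beta E_{k-1}\big)+O(\varepsilon_k^2)$.
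\end{lemma}

\begin{proof}
Write $\varepsilon=\varepsilon_k$. For $i=k-1,k$, normalization gives $X_i=(V+E_i)\Omega_i+O(\varepsilon^2)$ with $\Omega_i$ orthogonal. The matrix $X_{k-1}^TBX_k=\Omega_{k-1}^T\Omega_k+O(\varepsilon^2)$ is symmetric positive semidefinite with singular values $1+O(\varepsilon^2)$. It therefore equals $I+O(\varepsilon^2)$, and $\Omega_k=\Omega_{k-1}+O(\varepsilon^2)$. Consequently the error of $Y_k$ is
\[
E_Y=(1+\beta)E_k-\beta E_{k-1}+O(\varepsilon^2).
\]
By \eqref{eq:rr}, \eqref{eq:sin} and \eqref{eq:expand}, $E_{k+1}$ exists and is $O(\varepsilon)$. Write $V+E_{k+1}=(V+E_Y)\Gamma+D$ with the columns of $D$ in $W(X_k)$. Applying $V^TB$ and $\Pi$ gives
\[
\Gamma=I-V^TBD,\qquad E_{k+1}=E_Y\Gamma+\Pi D .
\]
By \eqref{eq:trans}, $\|D\|\le C\varepsilon(1+\|D\|)$. Thus $D=O(\varepsilon)$ and $E_{k+1}=E_Y+\Pi D+O(\varepsilon^2)$. Apply $I-P_k$, and note that $P_kE_{k+1}=O(\varepsilon^2)$ by \eqref{eq:rr} and \eqref{eq:orth}.
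\end{proof}

The next lemma carries the time symmetry over to the eigenvalue problem. For $m>1$ some care is needed, because the shift changes at each step and the Krylov basis may be arbitrarily close to breakdown.

\begin{lemma}\label{lem:sym}
If $k\ge1$ and $\varepsilon_k$ is small, then
\[
|\ip{E_k}{E_{k-1}}|\le\sigma_m|E_k||E_{k-1}|+O(\varepsilon_k^3),\qquad \ip{P_kE_k}{E_{k-1}}=O(\varepsilon_k^3).
\]
If $m=1$, then also $P_kE_{k-1}=O(\varepsilon_k^2)$.
\end{lemma}

\begin{proof}
Write $\varepsilon=\varepsilon_k$, and first let $m=1$. By \eqref{eq:rr}, $R(X_k)^TR(X_{k-1})=0$. Hence $R(X_{k-1})\perp W(X_k)$, and \eqref{eq:orth} gives the last two assertions.

On $\mathcal Z$ with the $H_j$-inner product, the operator $\Pi H_j$ has the bilinear form $(H_jz)^T(H_jz')$. It is therefore self-adjoint and positive with condition number $\kappa_j$, and $\|I-\gamma_j\Pi H_j\|\le\sigma_1$ for a suitable scalar $\gamma_j$. If $z,z'$ are the $j$th columns of $E_k,E_{k-1}$, then $(H_jz)^T(H_jz')=O(\varepsilon^3)$ by \eqref{eq:expand}. Thus $z^TH_jz'=z^TH_j(I-\gamma_j\Pi H_j)z'+O(\varepsilon^3)$. Summing over $j$ and using Cauchy--Schwarz proves the first assertion.

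Now let $b=1$ and $m$ be arbitrary. Write $H=H_1$ and $r_i=R(V+E_i)$, and let $\hat M_i$ be the matrix in \eqref{eq:W} at step $i$. For $i=k-1,k$ we have $r_i=HE_i+O(\varepsilon^2)$ and $\hat M_i=H+O(\varepsilon)$. By \eqref{eq:rr}, $r_k^T\phi(\hat M_{k-1})r_{k-1}=0$ for every polynomial $\phi$ of degree less than $m$. Hence
\begin{equation}\label{eq:poly}
E_k^TH\phi(H)HE_{k-1}=O(\varepsilon^3),
\end{equation}
uniformly over such $\phi$ with bounded coefficients. Taking $1-t\phi(t)$ to be the Chebyshev polynomial for $[\mu_-,\mu_+]$ proves the first assertion.

The spectrum of $\hat M_k$ on $x_k^\perp$ lies in $[\mu_-/2,2\mu_+]$. Let $w_*\in W(x_k)$ be the Galerkin solution of $\hat M_kw=r_k$. Then $w_*=\phi_*(\hat M_k)r_k$, where $1-t\phi_*(t)$ is the conjugate gradient residual polynomial. It has degree at most $m$, and its roots are Ritz values, which lie in that interval. Thus the coefficients of $\phi_*$ are uniformly bounded, even near breakdown. For $w\in W(x_k)$,
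\[
w^TH(E_k-w_*)=w^T(r_k-\hat M_kw_*)+O(\varepsilon^2\|w\|)=O(\varepsilon^2\|w\|).
\]
By \eqref{eq:trans}, $P_kE_k=\Pi w_*+O(\varepsilon^2)=\Pi\phi_*(H)HE_k+O(\varepsilon^2)$. The second assertion now follows from \eqref{eq:poly} with $\phi=\phi_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $a_k=|E_k|$ and $F_k=F(E_k,E_{k-1})$. For $k\ge1$ and small $\varepsilon_k$, Lemmas \ref{lem:energy}--\ref{lem:sym} give $\varepsilon_{k+1}\le C\varepsilon_k$ and
\begin{equation}\label{eq:two}
F_{k+1}\le\beta F_k+C\varepsilon_k^3,\qquad
a_k^2-(1+\beta)\sigma_ma_ka_{k-1}+\beta a_{k-1}^2\le F_k+C\varepsilon_k^3 .
\end{equation}
We claim that if $s$ is small, $a_0,a_1\le s$ and $F_1\le\omega^2s^2$, then
\begin{equation}\label{eq:claim}
a_k\le1.1\,(k+1)\,\omega^ks\quad\text{for all }k .
\end{equation}
Suppose this holds for indices below $k\ge1$. Then $\varepsilon_i\le C(i+1)\omega^is$ for $1\le i\le k$, where for $i=k\ge2$ we use $\varepsilon_k\le C\varepsilon_{k-1}$. All these $\varepsilon_i$ are small. Since $\beta\le\omega^2$,
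\[
F_k+C\varepsilon_k^3\le\omega^{2k}s^2\Big(1+Cs\sum_{i\ge1}(i+1)^3\omega^i\Big)\le(1.1\,\omega^ks)^2 .
\]
By \eqref{eq:scalar} and \eqref{eq:two}, $a_k\le\omega a_{k-1}+1.1\,\omega^ks$, which completes the induction.

(i) Since $E_{-1}=E_0$, Lemma \ref{lem:step} gives $E_1=(I-P_0)E_0+O(a_0^2)$. Hence $a_1\le a_0+O(a_0^2)$ and $F_1=\beta(a_0^2-a_1^2)+O(a_0^3)$. Apply \eqref{eq:claim} with $s=1.1\,a_0$, and use \eqref{eq:expand} and $1.1^4<2$.

(ii) Renumber the iterates from a sufficiently late index and take $s=\varepsilon_1/\omega$. Then $F_1\le\varepsilon_1^2=\omega^2s^2$, so \eqref{eq:claim} applies.

(iii) Here $(1+\beta)\sigma_1<2\sqrt\beta$, so the quadratic form in \eqref{eq:two} is positive definite. Hence $c\,\varepsilon_k^2\le F_k\le\varepsilon_k^2$ for large $k$, and $\varepsilon_k>0$ because the run is infinite. Since $P_kE_{k-1}=O(\varepsilon_k^2)$, Lemmas \ref{lem:energy} and \ref{lem:step} give
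\[
F_{k+1}=\beta F_k+O(\varepsilon_k^3)=\beta F_k\big(1+O(\varepsilon_k)\big).
\]
By (ii), $\sum\varepsilon_k<\infty$. Thus $F_k/\beta^k$ has a finite positive limit, and \eqref{eq:expand} gives the result.

(iv) We use the classical worst case for conjugate gradients \cite{Greenbaum}. Let $1=\mu_0<\dots<\mu_m=\kappa$ be the points where the Chebyshev polynomial $p$ for $[1,\kappa]$ equals $(-1)^i\sigma_m$. Take $B=I$ and $A=\diag(0,\mu_0,\dots,\mu_m)$. On $\mathcal Z$, let $J=p(A)/\sigma_m=\diag((-1)^i)$, and define $e\in\mathcal Z$ by $\mu_i^2e_i^2=\prod_{l\ne i}|\mu_i-\mu_l|^{-1}$.

An $m$th divided difference annihilates polynomials of lower degree. Hence $J^{k+1}e=J^{k-1}e$ is $A$-orthogonal to the $m$-dimensional space $\spn\{A^iJ^ke:1\le i\le m\}$. This space contains $J^ke-\sigma_mJ^{k+1}e$. Define
\[
u_0=1,\qquad u_1=\sigma_m,\qquad u_{k+1}=(1+\beta)\sigma_mu_k-\beta u_{k-1}.
\]
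Each $u_k$ is a polynomial in $\beta$ that equals $\sigma_m^k$ at $\beta=0$. Outside a countable set of $\beta$, therefore, no $u_k$ vanishes. Start from $E_0=\alpha e$ and let $\alpha\to0$. If $E_k/\alpha\to u_kJ^ke$, then $P_k$ tends to the projector onto the space above. By Lemma \ref{lem:step} and induction, this limit holds for every $k$, so $\tau(X_k)/\tau(X_0)\to u_k^2$.

The left side of \eqref{eq:char} equals $\beta(1-\sigma_m^2)\ne0$ at $z=u_1/u_0$. Thus $u_k$ is not a pure power of a smaller root, and $\limsup|u_k|^{1/k}=\omega$. This excludes any bound with $\tilde\omega<\omega$.
\end{proof}

\section{Chebyshev momentum for the block Krylov method}

Theorem \ref{thm:fixed} does not quantify $\tau_*$, and it does not cover $b>1$ together with $m>1$. Two changes remove both restrictions. We let the momentum grow from zero, and we normalize all iterates against the starting block, as is done for one vector in \cite{EPIC}. The time symmetry then holds exactly.

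Let $U$ be the starting block, with $U^TBU=I$ and $U^TAU=\Theta=\diag(\theta_1,\dots,\theta_b)$, $\theta_1\le\dots\le\theta_b$. Let $\mathcal U=\{z:U^TBz=0\}$. Fix a linear space $\mathcal N$ of symmetric matrices with ranges in $\mathcal U$. Our main example is
\begin{equation}\label{eq:N}
\mathcal N_m=\spn\big\{(T_U(A-\theta_bB))^iT_U:0\le i<m\big\},\qquad T_U=T-TBU(U^TBTBU)^{-1}U^TBT ,
\end{equation}
where $T_U$ is the projected preconditioner of the Jacobi--Davidson method \cite{SV}. For $K\ge2$, define
\[
h=\log\frac{\sqrt K+1}{\sqrt K-1},\qquad t_k=\frac{\sinh((k+1)h)}{\sinh h},\qquad \beta_k=\frac{t_{k-1}}{t_{k+1}} .
\]
The $t_k$ are values of Chebyshev polynomials of the second kind.

\begin{algorithm}[h!]
\caption{Block Krylov subspace method with Chebyshev momentum.}\label{alg:cheb}
\textbf{Input:} $X_0=X_{-1}=U$, the space $\mathcal N$, and $K\ge2$.
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
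\State $Y_k=X_k+\beta_k(X_k-X_{k-1})$ and $W_k=\sum_{N\in\mathcal N}\ran\big(NR(X_k)\big)$
\State Find Ritz vectors for the $b$ smallest Ritz values on $\ran Y_k+W_k$
\State Let $X_{k+1}$ be the basis of their span with $U^TBX_{k+1}=I$
\EndFor
\end{algorithmic}
\end{algorithm}

For $\mathcal N=\mathcal N_m$, $W_k$ is a block Krylov subspace of dimension at most $mb$.

\subsection{Analysis of convergence}

We say that $\mathcal N$ has \emph{quality} $K_0$ if, for each $j\le b$, there is $N_j\in\mathcal N$ such that the eigenvalues of $N_j(A-\theta_jB)$ on $\mathcal U$ lie in $[1,K_0]$. The algorithm does not need to know the $N_j$.

\begin{theorem}\label{thm:cheb}
There are absolute constants $c,C_0>0$ with the following property. Let $\delta>0$ and $\eta=\tau(U)/\delta$, and let $\mathcal N$ have quality $K_0$. Suppose that
\[
K\ge\max\{2,(1+C_0\sqrt\eta)K_0\},\qquad \eta\le c/\log^2K .
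\]
Then Algorithm \ref{alg:cheb} is well defined, and for all $k\ge0$,
\[
\tau(X_k)\le20\Big(\frac{k+1}{t_k}\Big)^2\tau(U)\le20\Big(1+\frac{5(k+1)}{\sqrt K}\Big)^2\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^{2k}\tau(U).
\]
\end{theorem}

In particular, $(\frac14+o(1))\sqrt K\log(1/\epsilon)$ steps reduce the error by a factor $\epsilon$, as $\epsilon\to0$.

From now on, all unnamed constants are absolute. Write $\tau_0=\tau(U)$. Let $U_\perp$ be a $B$-orthonormal basis of $\mathcal U$, and put $A_2=U_\perp^TAU_\perp$ and $S=U_\perp^TAU$. We have
\begin{equation}\label{eq:gap}
\theta_b\le\lambda_b+\tau_0,\qquad\lambda_{\min}(A_2)\ge\lambda_{b+1}-\tau_0 .
\end{equation}
The first bound holds because $\theta_j\ge\lambda_j$ for all $j$. The second is Ky Fan's trace principle on $\ran[U,z]$ for $z\in\mathcal U$.

Before the proof, we compute the quality of $\mathcal N_m$ when $\eta\le\frac14$. Note that $T_U=U_\perp(U_\perp^TT^{-1}U_\perp)^{-1}U_\perp^T$. Let $\kappa_U$ be the condition number of $T_U(A-\theta_bB)$ on $\mathcal U$, and let $q_U=(\sqrt{\kappa_U}-1)/(\sqrt{\kappa_U}+1)$.
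\begin{itemize}
\item If $b=1$, the Chebyshev polynomial gives
\[
K_0=\Big(\frac{1+q_U^m}{1-q_U^m}\Big)^2\le\Big(1+\frac{\sqrt{\kappa_U}}m\Big)^2,\qquad\text{so that}\qquad\frac{\sqrt{K_0}-1}{\sqrt{K_0}+1}=q_U^m .
\]
This is again the unrestarted factor. The same holds for every $b$ when $B=T=I$, since $\mathcal N_m$ then does not depend on the shift.
\item In general, this $K_0$ is multiplied by at most $1+2(\theta_b-\theta_1)/\delta$, because $A_2-\theta_bI\succeq\frac\delta2I$. The loss is small for a tight cluster.
\item If $A$ is positive definite, then $K_0=\bar\kappa/(1-2\eta)$ is also valid, for every $b$ and $m$. Indeed, by \eqref{eq:gap}, $z^T(A-\theta_jB)z/z^TAz\in[(\delta-2\tau_0)/\lambda_{b+1},1]$ on $\mathcal U$.
\end{itemize}

Define $f(Z)=\frac12\tau(U+U_\perp Z)$. In the rest of this section,
\[
\ip{Z}{Z'}=\tr(Z^TA_2Z'-Z^TZ'\Theta),
\]
and norms, gradients and Hessians refer to this inner product. For $\eta\le\frac14$, \eqref{eq:gap} gives $|Z|^2\ge\frac\delta2\|Z\|_F^2$. The next lemma is a local self-concordance estimate in the sense of \cite{NN}. It involves neither $\lambda_n$ nor the preconditioner.

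\begin{lemma}\label{lem:geom}
There are absolute constants $c_0,C>0$ such that the following hold when $\eta\le c_0$.
\begin{enumerate}
\item[(a)] $\nabla^2f(0)=I$, $|\nabla f(0)|\le2\sqrt{\tau_0}$, and $\nabla^2f$ has Lipschitz constant $C/\sqrt\delta$ on the ball $|Z|\le c_0\sqrt\delta$.
\item[(b)] If $\tau(X)\le c_0\delta$, then $\ran X=\ran(U+U_\perp Z)$ for some $Z$ with $|Z|^2\le C(\tau(X)+\tau_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Shift $A$ so that $\theta_b=0$, and put $D=(-\Theta)^{1/2}$. Then $|Z|^2=\|A_2^{1/2}Z\|_F^2+\|ZD\|_F^2$, and we use this norm for complex $Z$ as well. With $J=(I+Z^TZ)^{-1}$ and $J'=(I+ZZ^T)^{-1}$, we have $ZJ=J'Z$ and
\begin{equation}\label{eq:f}
2f(Z)-\tau_0=2\tr(S^TZJ)+\tr(JZ^TA_2Z)+\tr(DZ^TJ'ZD).
\end{equation}
This shows that $\nabla^2f(0)=I$, and that $s=|\nabla f(0)|$ is the norm of the functional $Z\mapsto\tr(S^TZ)$.

Suppose $\|Z\|_2\le\frac12$. Then $\|J-I\|_2\le\frac13$ and $\|J'-I\|_2\le\frac13$. Using $J$ in the first part of the norm and $J'$ in the second gives $|ZJ-Z|\le\frac13|Z|$. The sum of the last two terms of \eqref{eq:f} has modulus at most $\frac43|Z|^2$, and is at least $\frac23|Z|^2$ for real $Z$.

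Choose a real $Z$ with $|Z|=\sqrt{\tau_0}$ and $\tr(S^TZ)=-s\sqrt{\tau_0}$. Since $f\ge0$, we get $-\tau_0\le-\frac43s\sqrt{\tau_0}+\frac43\tau_0$, so $s\le2\sqrt{\tau_0}$. (If $\tau_0=0$, then $S=0$.) On the complex ball $|Z|\le\sqrt{\delta/8}$, the right side of \eqref{eq:f} is therefore holomorphic and bounded by $C\delta$. Cauchy's estimate and polarization bound its third derivative by $C/\sqrt\delta$ on the ball of half the radius. This proves (a).

For (b), \eqref{eq:sin} and the triangle inequality give $\|\sin\angle_B(X,U)\|_2\le2\sqrt{c_0}$. Hence $Z$ exists, and $\|Z\|_2=\|\tan\angle_B(X,U)\|_2\le\frac12$. By \eqref{eq:f}, $\tau(X)\ge\frac23|Z|^2-\frac83s|Z|$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cheb}]
Put $\sigma=(K-1)/(K+1)=1/\cosh h$ and $\ell_k=1+kh$. We have $2/\sqrt K\le h\le2.5/\sqrt K$, $t_{-1}=0$, $t_k\ge k+1$ and $t_{k+1}+t_{k-1}=\frac2\sigma t_k$. The inequalities $x/(1-e^{-x})\le1+x$ and $\coth x\le1+1/x$ give
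\begin{equation}\label{eq:t}
\frac{k+1}{t_k}\le\big(1+2h(k+1)\big)e^{-kh},\qquad
0\le\frac{t_k}{t_{k-1}}-1\le\frac{C\ell_k}k\quad(k\ge1).
\end{equation}
The first of these yields the second inequality of the theorem, and also
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\frac{\ell_k^3}{t_k}\le C\sum_{k\ge0}\frac{e^{-kh/2}}{k+1}\le C\log K .
\end{equation}

Let $\alpha=2\sqrt{\tau_0}$, and let $\mathcal B$ be the ball $|Z|\le L\alpha$, where $L\ge12$ is an absolute constant fixed in Step 1. By Lemma \ref{lem:geom}(a), if $c$ is small then
\begin{equation}\label{eq:hess}
\|\nabla^2f-I\|\le CL\sqrt\eta\le0.1\quad\text{on }\mathcal B .
\end{equation}
Write $X_k=U+U_\perp Z_k$, and set
\[
s_k=Z_k-Z_{k-1},\qquad g_k=\nabla f(Z_k),\qquad G_k=t_kg_k,\qquad
\mathcal H_k=\int_0^1\nabla^2f(Z_{k-1}+us_k)\,du .
\]
Thus $g_k-g_{k-1}=\mathcal H_ks_k$. Let $\ip{G}{G'}_k=\ip{G}{\mathcal H_k^{-1}G'}$, with norm $|\cdot|_k$. The energy is now
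\begin{equation}\label{eq:E}
\mathcal E_k=|G_k-G_{k-1}|_k^2-\big(\tfrac2\sigma-2\big)\ip{G_k}{G_{k-1}}_k ,
\end{equation}
where $0\le\frac2\sigma-2\le Ch^2$. We prove by induction that $Z_k$ exists and
\begin{equation}\label{eq:ind}
Z_k\in\mathcal B,\qquad\mathcal E_k\le2\alpha^2,\qquad|G_k|_k\le2(k+1)\alpha .
\end{equation}
For $k=0$ this holds because $G_{-1}=0$, $\mathcal H_0=I$ and $\mathcal E_0=|g_0|^2\le\alpha^2$. Assume it holds up to index $k$.

\emph{Step 1: the next iterate lies in $\mathcal B$.} For $i\le k$, \eqref{eq:hess} and \eqref{eq:ind} give $|g_i|\le2.1\alpha$ and $|Z_i|\le|g_i-g_0|/0.9\le4\alpha$. Hence $|Z_k+\beta_ks_k|\le12\alpha$. By \eqref{eq:rr} and Taylor's theorem, $\tau(X_{k+1})\le\tau(Y_k)\le C\tau_0$ with $C$ independent of $L$. Lemma \ref{lem:geom}(b) shows that $Z_{k+1}$ exists and $|Z_{k+1}|\le L\alpha$ for an absolute $L$, which we now fix. We take it large enough that $\mathcal B$ also contains the point representing $\ran V$.

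\emph{Step 2: orthogonality.} We have $s_{k+1}=\beta_ks_k+w_k$, where the columns of $U_\perp w_k$ lie in $W_k$. At $X=U+U_\perp Z$,
\[
\ip{\nabla f(Z)}{w}=\tr\big(w^TU_\perp^TR(X)(X^TBX)^{-1}\big).
\]
By \eqref{eq:rr}, $R(X_{k+1})\perp W_k$. For $k\ge1$, the previous step gives $R(X_k)^TNR(X_{k-1})=0$ for all $N\in\mathcal N$, and transposing gives $R(X_{k-1})\perp W_k$. Hence, for all $k\ge0$,
\begin{equation}\label{eq:rec}
\ip{G_{k+1}-G_{k-1}}{w_k}=0 .
\end{equation}

Write $N_j=U_\perp\hat N_jU_\perp^T$, and let $\mathcal K$ multiply the $j$th column of a block by $\hat N_j(A_2-\theta_jI)$. This operator is self-adjoint with spectrum in $[1,K_0]$. The columns of $U_\perp\mathcal Kg_k$ lie in $W_k$, so $\ip{G_{k+1}}{\mathcal H_{k+1}\mathcal KG_k}_{k+1}=0$. The operator $\mathcal H_{k+1}\mathcal K$ is self-adjoint and positive for $\ip\cdot\cdot_{k+1}$. By \eqref{eq:hess}, its condition number is at most $(1+C_0\sqrt\eta)K_0\le K$ for a suitable $C_0$. Thus $\|I-\gamma\mathcal H_{k+1}\mathcal K\|_{k+1}\le\sigma$ for some scalar $\gamma$. It follows that $|\ip{G_{k+1}}{G_k}_{k+1}|\le\sigma|G_{k+1}|_{k+1}|G_k|_{k+1}$, and so
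\begin{equation}\label{eq:wiel}
\big(|G_{k+1}|_{k+1}-|G_k|_{k+1}\big)^2\le\mathcal E_{k+1}.
\end{equation}

\emph{Step 3: the Hessian changes slowly.} Since $t_{k+1}\beta_k=t_{k-1}$,
\begin{equation}\label{eq:three}
G_{k+1}-\tfrac2\sigma G_k+G_{k-1}=t_{k+1}\mathcal H_{k+1}s_{k+1}-t_{k-1}\mathcal H_ks_k=t_{k+1}\mathcal H_{k+1}w_k+d_k,
\end{equation}
where $d_k=t_{k-1}(\mathcal H_{k+1}-\mathcal H_k)s_k$. By \eqref{eq:E} and \eqref{eq:ind},
\begin{equation}\label{eq:diff}
h|G_k|+h|G_{k-1}|+|G_k-G_{k-1}|\le C\alpha\ell_k .
\end{equation}
For $i\ge1$ we have
\begin{equation}\label{eq:s}
t_i\mathcal H_is_i=(G_i-G_{i-1})-(t_i/t_{i-1}-1)G_{i-1}.
\end{equation}
Together with \eqref{eq:t} and $s_0=0$, this gives $t_k|s_k|\le C\alpha\ell_k$, and hence $|d_k|\le C\alpha\ell_k$. Rewrite \eqref{eq:three} as
\[
G_{k+1}-G_{k-1}=\big[2(G_k-G_{k-1})+(\tfrac2\sigma-2)G_k+d_k\big]+t_{k+1}\mathcal H_{k+1}w_k .
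\]
By \eqref{eq:rec}, the left side is orthogonal to the last term for $\ip\cdot\cdot_{k+1}$. In that norm it is therefore no longer than the bracket, so $|G_{k+1}-G_{k-1}|\le C\alpha\ell_k$. Now \eqref{eq:diff} and \eqref{eq:s} with $i=k+1$ give $t_{k+1}|s_{k+1}|\le C\alpha\ell_k$. By Lemma \ref{lem:geom}(a),
\begin{equation}\label{eq:zeta}
\zeta_k:=\|\mathcal H_{k+1}-\mathcal H_k\|\le\frac C{\sqrt\delta}\big(|s_k|+|s_{k+1}|\big)\le C\sqrt\eta\,\frac{\ell_k}{t_k}.
\end{equation}
In particular, $|d_k|\le C\alpha\ell_k\zeta_k$.

\emph{Step 4: the energy is nearly conserved.} Let $\mathcal E_k'$ be the expression \eqref{eq:E} evaluated with $\ip\cdot\cdot_{k+1}$. Taking this inner product of \eqref{eq:three} with $G_{k+1}-G_{k-1}$ and using \eqref{eq:rec} gives
\[
\mathcal E_{k+1}-\mathcal E_k'=\ip{G_{k+1}-G_{k-1}}{d_k}_{k+1}\le C\alpha^2\ell_k^2\zeta_k .
\]
By \eqref{eq:diff}, also $|\mathcal E_k'-\mathcal E_k|\le C\alpha^2\ell_k^2\zeta_k$. The same estimates hold at all earlier indices. Summing, and using \eqref{eq:zeta} and \eqref{eq:sum}, we obtain
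\[
\mathcal E_{k+1}\le\alpha^2\big(1+C\sqrt\eta\log K\big)\le2\alpha^2
\]
for small $c$. Then \eqref{eq:wiel} gives $|G_{i+1}|_{i+1}\le(1+C\zeta_i)|G_i|_i+\sqrt2\,\alpha$ for $i\le k$. Therefore
\[
|G_{k+1}|_{k+1}\le\sqrt2\,(k+2)\,\alpha\,\exp\big(C\sqrt\eta\log K\big)\le2(k+2)\alpha ,
\]
which completes the induction.

Finally, $f$ is $0.9$-strongly convex on $\mathcal B$ and vanishes at a point of $\mathcal B$. Hence
\[
\tau(X_k)=2f(Z_k)\le\frac{|g_k|^2}{0.9}\le\frac{1.1}{0.9}\cdot\frac{|G_k|_k^2}{t_k^2}\le20\,\frac{(k+1)^2}{t_k^2}\,\tau_0 .\qedhere
\]
\end{proof}

\subsection{Starting anywhere below the gap}

The eigenspace of $\lambda_1,\dots,\lambda_{b-1},\lambda_{b+1}$ has $\tau=\delta$ and zero residual. Thus $\tau<\delta$ is the largest sublevel set on which a residual-based method can always converge to $\ran V$. We cover all of it by level shifting \cite{SH}, which adds a proximal term while keeping the problem an eigenvalue problem. Let
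\[
A_\xi=A+\xi\delta\,(B-BUU^TB).
\]
A \emph{stage} runs Algorithm \ref{alg:cheb} on $(A_\xi,B)$ from $U$ with $\mathcal N=\spn\{T_U\}$. It returns a $B$-orthonormal basis $U'$ of Ritz vectors of $(A,B)$ in the span of the last iterate.

\begin{theorem}\label{thm:shift}
Suppose $A$ is positive definite and $\lambda_b<\lambda_{b+1}\le2\lambda_b$, and let $\bar\kappa$ be given by \eqref{eq:kbar}. There are absolute constants $C_1,C_2$ such that, with $\xi=C_1\log^2\bar\kappa$ and $K=2(\xi+1)\bar\kappa$, a stage of $\lceil C_2\sqrt K\rceil$ steps maps every $U$ with $\tau(U)<\delta$ to a block $U'$ with $\tau(U')\le\tau(U)$ and
\begin{equation}\label{eq:stage}
\frac{\tau(U')}{\delta-\tau(U')}\le\Big(1-\frac1{3(\xi+1)}\Big)\frac{\tau(U)}{\delta-\tau(U)} .
\end{equation}
For $0<\epsilon<1$ and initial error $\tau_0<\delta$, repeated stages followed by one unshifted run reach $\tau\le\epsilon\delta$ in
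\[
O\Big(\sqrt{\bar\kappa}\,\Big[\log\frac1\epsilon+\log^3\bar\kappa\,\log\frac{\bar\kappa\,\delta}{\delta-\tau_0}\Big]\Big)
\]
steps, each on a subspace of dimension at most $2b$.
\end{theorem}

For $b=1$, the quotient in \eqref{eq:stage} is the one in the estimate of Knyazev and Neymeyr \cite{KN}, which guarantees halving in order $\bar\kappa$ preconditioned gradient steps. Here $O(\sqrt{\bar\kappa}\log^3\bar\kappa)$ steps suffice.

\begin{proof}
Write $\tau=\tau(U)$, and let $\tau_\xi$ and $\delta_\xi$ be the error and the gap for $(A_\xi,B)$. Note that $\bar\kappa\ge2$, and take $C_1$ large enough that $\xi\ge2$. The trace function of the shifted pencil is
\[
\tr\rho(X)+\xi\delta\,\|\sin\angle_B(X,U)\|_F^2 ,
\]
so $\tau_\xi(U)\le\tau<\delta$. The shift leaves $\Theta$ unchanged and adds $\xi\delta I$ to $A_2$. By the Courant--Fischer theorem and \eqref{eq:gap}, $\delta_\xi\ge\lambda_{\min}(A_2)+\xi\delta-\theta_b\ge(\xi-1)\delta$. Hence $\tau_\xi(U)/\delta_\xi\le1/(\xi-1)$.

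For nonzero $z\in\mathcal U$ we have $\rho(z)\ge\lambda_{b+1}-\tau\ge\delta$ and
\[
\frac{z^T(A_\xi-\theta_jB)z}{z^TAz}=1+\frac{\xi\delta-\theta_j}{\rho(z)} .
\]
This lies in $[1,1+\xi]$ if $\xi\delta\ge\theta_j$. Otherwise, by \eqref{eq:gap}, it lies in $[\delta/\lambda_{b+1},1]$. So $\mathcal N$ has quality $(\xi+1)\bar\kappa=K/2$. For large $C_1$, Theorem \ref{thm:cheb} applies to the shifted pencil, and for large $C_2$ it gives $\tau_\xi(U')\le\frac12\tau_\xi(U)$. The proximal term is nonnegative and vanishes at $U$, so
\begin{equation}\label{eq:gain}
\tau(U')\le\tau-\tfrac12\tau_\xi(U).
\end{equation}

It remains to bound $\tau_\xi(U)$ from below. Principal vectors give a $B$-orthonormal basis $\cos\varphi_i\,v_i+\sin\varphi_i\,z_i$ of $\ran U$. Here the $v_i$ are a $B$-orthonormal basis of $\ran V$, and the $z_i\in\mathcal Z$, defined when $\varphi_i>0$, are $B$-orthonormal. With $\gamma_i=\rho(z_i)-\rho(v_i)\ge\delta$, we have $\tau=\sum\gamma_i\sin^2\varphi_i$, so $\cos^2\varphi_i\ge1-\tau/\delta$.

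Put $s=1/(\xi+1)$, and replace each $\varphi_i$ by the angle $\psi_i\le\varphi_i$ with $\tan\psi_i=(1-s)\tan\varphi_i$. Then
\[
\sin(\varphi_i-\psi_i)=s\sin\varphi_i\cos\psi_i,\qquad
\sin^2\varphi_i-\sin^2\psi_i=s(2-s)\sin^2\varphi_i\cos^2\psi_i .
\]
Comparing the shifted trace of this subspace with that of $U$, and using $\xi s=1-s$, gives
\[
\tau_\xi(U)\ge\sum_i\big(s(2-s)\gamma_i-\xi\delta s^2\big)\sin^2\varphi_i\cos^2\psi_i\ge s\,\tau\,(1-\tau/\delta).
\]
Let $x=\tau/\delta$ and $x'=\tau(U')/\delta$. By \eqref{eq:gain}, $x'\le x(1-\frac s2(1-x))$ and $1-x'\ge(1-x)(1+\frac s2x)$. Dividing gives \eqref{eq:stage}.

After $O\big(\log^2\bar\kappa\,\log(\bar\kappa\delta/(\delta-\tau_0))\big)$ stages, Theorem \ref{thm:cheb} applies to $(A,B)$ itself with $K=2\bar\kappa$. Each stage has $O(\sqrt{\bar\kappa}\log\bar\kappa)$ steps, which gives the total.
\end{proof}

\section{Comparison with numerical results}

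We report no new experiments, but Theorem \ref{thm:fixed} can be checked against \cite[section 2.3.1]{BP}. There $A=\diag(0.1,0.2,\dots,50)$ and $B=I$, so $\kappa=499$. The formulas of section 3 give the following values. The last column compares the exponents of the bounds with and without momentum.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$m$ & best $\beta=q^{2m}$ & $\sigma_m$ (no momentum) & $\omega=q^m$ & $\log\omega/\log\sigma_m$\\ \hline
1 & 0.836 & 0.9960 & 0.9143 & 22.4\\
2 & 0.699 & 0.9842 & 0.8360 & 11.2\\
5 & 0.408 & 0.9074 & 0.6389 & 4.6\\ \hline
\end{tabular}
\end{center}

That experiment has $m=1$, and three of its observations agree with the theorem. The best parameter found was about $0.84$, against the predicted $0.836$. The method was no better than steepest descent for $\beta\approx1$, and $\sqrt\beta$ exceeds $\sigma_1$ once $\beta>0.9921$. Finally, the iteration count varied comparatively little with the initial vector. By part (iii), for $\beta>q^2$ the asymptotic factor of a run converging to $\lambda_1$ does not depend on the initial vector at all.

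\section{Conclusion}

Placing the momentum in the first basis vector, and generating the remaining vectors from the current residual, preserves a time symmetry of the Rayleigh--Ritz conditions. We used the resulting energy identity to show that one fixed parameter locally restores the unrestarted Chebyshev factor of the single vector inverse-free method for every Krylov degree, and of the block method for degree one. With Chebyshev parameters, a block Krylov version has a nonasymptotic bound in a region that depends only logarithmically on the preconditioner. Under the assumptions of Theorem \ref{thm:shift}, level shifting extends acceleration to all starts with error below the gap. The best parameters require spectral information, and we have not optimized the absolute constants of section 5. We leave open whether the unmodified fixed $\beta$ method converges from almost every start.

\end{document}
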